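\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Minimal Length of Screens for Short Subset Queries to Independent Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A screen stores a bitstring for a random set $S$ of descriptors and must pass every query $Q\subseteq S$. We study arbitrary families of queries with at most $k$ descriptors, for independent but non uniform source bits. Let $\tau$ be the expected fractional transversal number of the queries contained in $S$, and let each query pass with probability at most $\varepsilon$. If $\tau\ge1$ and the bit probabilities are at most $\varepsilon/(2k)$, the minimal mean length over all screens is $(1+o(1))\,\tau\log_2(1/\varepsilon)$ for fixed $k$ and $\varepsilon\to0$. For independent bits of arbitrary probabilities, any screen of mean length $n$ can be replaced by a superimposed random code on conjunctions of descriptors, of mean length $O(2^kk^4(n+1))$, while no query of at most $k$ descriptors passes more than twice as often. A factor exponential in $k$ is unavoidable for bitmask tests.
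\end{abstract}

\section{Introduction}
A substructure search in a chemical database runs in two stages. A stored compound is described by the set $S\subseteq\{1,\dots,N\}$ of its \emph{descriptors}, the query by a set $Q$, and only compounds with $Q\subseteq S$ need to be handed to graph matching. To save space, $S$ is replaced by a short bitstring. The first stage, the \emph{screen}, may then pass some compounds needlessly, but it must never lose one with $Q\subseteq S$. How short can the bitstring be?

The traditional method is superimposed coding. Descriptor $j$ receives a random code word $\psi_j$, the bitwise or
\begin{equation}\label{eqsup}
\psi(S)=\bigvee_{j\in S}\psi_j
\end{equation}
is stored, and the screen applies the bitmask test $\psi(Q)\le\psi(S)$. G\"unther \cite{Gun08} argues that this form is forced by the test, and goes on to adapt the code words to non uniform source bits. Two questions remain. What could be achieved by an arbitrary data structure, and how much of it is given away by superposition and bitmasking?

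The answers depend on the family $\mathcal F$ of queries to be served. For example, if every query combines a rare ring system with some common functional groups, it is enough to record the ring systems. If the descriptors in a query are common but seldom occur together, it is better to record the combination. Both are instances of one rule: a compound only has to record enough to meet each query that it satisfies. We therefore define $\tau(S)$ as the minimum of $\sum_{j\in S}a_j$ over all $a_j\ge0$ such that
\begin{equation}\label{eqtrans}
\sum_{j\in Q}a_j\ge1\qquad\text{for all }Q\in\mathcal F\text{ with }Q\subseteq S.
\end{equation}
This is a \emph{fractional transversal number}. Its expectation is denoted by $\tau$.

We prove three results on queries of at most $k$ descriptors and independent source bits with probabilities $p_j$. Lengths are mean lengths, pass probabilities include true hits, and computing time is not considered.
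\begin{enumerate}
\item Let each query in $\mathcal F$ pass with probability at most $\varepsilon$, and assume $p_j\le\varepsilon/(2k)$ and $\tau\ge1$. For fixed $k$ and $\varepsilon\to0$ the minimal length is
\[
(1+o(1))\,\tau\log_2(1/\varepsilon),
\]
uniformly in $N$, the $p_j$ and $\mathcal F$ (theorem~\ref{thmlength}).
\item For arbitrary $p_j$, any screen of length $n$ is imitated by a superimposed code on conjunctions of descriptors. Its length is $O(2^k(k/\eta)^4(n+1))$, and every single pass probability grows by a factor of at most $1+\eta$, where $0<\eta\le1$ (theorem~\ref{thmsim}). Up to these factors, the best selection of descriptors and of code word weights is given by one convex program.
\item For large $k$ there are sources and query families on which every bitmask screen, superimposed or not, loses a factor $2^{k/30}$ (theorem~\ref{thmgap}).
\end{enumerate}

Random superimposed codes go back to Mooers \cite{Moo48}, and Roberts \cite{Rob79} analyzed them for patterns of fixed weight. For $k=1$ they are Bloom filters \cite{Blo70}. In that case the optimum $r\log_2(1/\varepsilon)$ for $r$ elements of a large universe is classical \cite{Car78}, and it is attained by efficient constructions \cite{DP08,Por09}. Our first result extends this formula to all families of short queries. Code word weights for non uniform frequencies were proposed in \cite{FC85,BGJ06,Gun08}. The closest predecessor of our second result is due to Bercea, Houen and Pagh \cite{BHP22}. Under mild restrictions, they show that a weighted Bloom filter is within a constant factor of any filter for queries of one descriptor. Selecting descriptors by their statistics \cite{Hod76} and coding combinations of terms \cite{KSR88} are established practice, but we know of no earlier comparison with arbitrary data structures for general query families with $k\ge2$. The lower bounds of \cite{LMTU} concern a different task, the estimation of itemset frequencies.

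The hardest step is the construction of a fractional matching that is both nearly optimal and well spread. Its plan is taken from the work of Behnezhad, Derakhshan and Hajiaghayi \cite{BDH20} on graphs with random edges: separate frequently used objects from rarely used ones by a gap, and treat the former by a local algorithm. Graphs with random vertices are studied in \cite{FGH22}. We need hypergraphs with random vertices, and bounds that do not depend on the vertex probabilities.

Section~\ref{secscreens} derives two inequalities that hold for every screen, and section~\ref{secmatch} constructs the matching. The minimal length is determined in section~\ref{seclength}. Section~\ref{seccomp} treats superimposed codes and section~\ref{secmask} the limits of bitmasking. Dependent source bits are discussed in section~\ref{secgen}.

\section{Screens and the information they carry}\label{secscreens}
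Let $X_j$ be the indicator of $j\in S$ and $p_j=P(X_j=1)\in(0,1)$. For a set $A$ we put $p(A)=\prod_{j\in A}p_j$. We write $1_A$ for the indicator of the event $A\subseteq S$, and $P_A$, $E_A$ for probability and expectation given this event. Queries are nonempty sets of at most $k$ descriptors.

\begin{definition}
A \emph{screen} consists of a random seed independent of $S$, an encoder and a test. The encoder, which may be randomized, turns $S$ and the seed into a finite bitstring. The test decides from the bitstring and the seed whether a query $Q$ passes, and almost surely passes it if $Q\subseteq S$. We denote the mean length of the bitstring by $n$ and the probability that $Q$ passes by $\vartheta(Q)$.
\end{definition}

The seed plays the role of the code book, which is shared by all records and is not counted in the length. Queries outside the family of interest may simply be passed.

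\begin{definition}
In a \emph{bitmask screen} the seed determines monotone maps $\psi^{(m)}$ from sets of descriptors to $\{0,1\}^m$, for $m=1,2,4,\dots$. The encoder chooses some $m$ and stores $\psi^{(m)}(S)$. The test is $\psi^{(m)}(Q)\le\psi^{(m)}(S)$.
\end{definition}

After padding with zeros this includes every monotone map of fixed length.

Now assume independent source bits. Let $Y$ be the pair of seed and bitstring, and let $I=I(S;Y)$ be the mutual information in nats. A nonnegative integer variable of mean $n$ has entropy at most $1+\ln(n+1)$. Since $I$ is at most the entropy of the bitstring,
\begin{equation}\label{eqIn}
I\le n\ln2+1+\ln(n+1).
\end{equation}
We distribute $I$ over the descriptors by setting
\[
\pi_j=P(X_j=1\mid Y,X_1,\dots,X_{j-1}),\qquad
\ell_j=\ln\frac{\pi_j}{p_j}\le\ln\frac1{p_j},\qquad
\varphi(t)=t-1+e^{-t}\ge0.
\]
The variable $\ell_j$ is used only when $X_j=1$, and then $\pi_j>0$ almost surely. By the chain rule, $I$ is the sum over $j$ of the expectations of
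\[
\pi_j\ln\frac{\pi_j}{p_j}+(1-\pi_j)\ln\frac{1-\pi_j}{1-p_j}
\ \ge\ \pi_j\ln\frac{\pi_j}{p_j}-\pi_j+p_j .
\]
For $\pi_j>0$ the right hand side equals $\pi_j\varphi(\ell_j)$. Hence
\begin{equation}\label{eqbudget}
\sum_jE\left[X_j\varphi(\ell_j)\right]\le I.
\end{equation}

Next consider $\prod_{j\in Q}X_j/\pi_j$, with $0/0=0$. Its expectation given $Y$ is at most $1$, as we see by integrating out the factors in decreasing order of $j$. It vanishes unless $Q$ passes, and passing is determined by $Y$. So its expectation is at most $\vartheta(Q)$. With $\ell(Q)=\sum_{j\in Q}\ell_j$ this reads
\begin{equation}\label{eqdemand}
E_Q\,e^{-\ell(Q)}\le\vartheta(Q).
\end{equation}

Thus if $\vartheta(Q)\le\varepsilon$, the descriptors of $Q$ receive about $\ln(1/\varepsilon)$ nats or more in most records containing $Q$. This resembles (\ref{eqtrans}). The difficulty is that (\ref{eqtrans}) admits no exceptions, while a record may contain a huge number of queries.

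\section{Fractional matchings with bounded weights}\label{secmatch}
The source bits are independent throughout this section. For nonnegative weights $y$ on sets, let $\lambda_j(y)=\sum_{Q\ni j}y_Q$ be the \emph{load} of $j$. A \emph{fractional matching} has all loads at most $1$. By linear programming duality, $\tau(S)$ is the largest total weight of a fractional matching on the members of $\mathcal F$ contained in $S$. An optimal matching might use each $Q$ only in a few exceptional records, about which (\ref{eqdemand}) says nothing. We shall build a nearly optimal one with $y_Q\le c_Q$, for constants $c_Q$ satisfying $\sum c_Qp(Q)=O(\tau)$.

Two simple tools are needed. The first is \emph{trimming}: divide each $y_Q$ by $\max(1,\max_{j\in Q}\lambda_j(y))$. This gives a fractional matching. The loss at $Q$ is at most $y_Q\sum_{j\in Q}(1-1/\lambda_j(y))^+$, so the total loss is at most $\sum_j(\lambda_j(y)-1)^+$.

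The second is Newman's covariance bound \cite{New80}. Let $f$ and $f'$ take values in $[0,1]$ and be functions of the indicators $1_B$, $B\in\mathcal B$, and $1_{B'}$, $B'\in\mathcal B'$, respectively. Put $F=\sum1_B$ and $F'=\sum1_{B'}$. The functions $F\pm f$ and $F'\pm f'$ are increasing in $S$, and by Harris' inequality \cite{Har60} increasing functions of independent bits have nonnegative covariance. Adding these inequalities in pairs gives
\begin{equation}\label{eqnewman}
|\operatorname{Cov}(f,f')|\le\operatorname{Cov}(F,F')\le\sum_{B\cap B'\ne\emptyset}p(B\cup B').
\end{equation}

\textbf{Step 1: Heavy sets.}
Fix $0<\eta<1$. Let $y^*=y^*(S)$ be an optimal fractional matching and $\sigma_Q=Ey^*_Q$, so that $\sum\sigma_Q=\tau$. For nonempty $A$ we have $\sum_{Q\supseteq A}y^*_Q\le1_A$, and therefore
\[
\theta_A:=\frac1{p(A)}\sum_{Q\supseteq A}\sigma_Q\le1 .
\]
We use two thresholds $0<\gamma'<\gamma\le1$. The letter $C$ denotes constants that depend only on $k$, $\eta$ and $\gamma$. The number $\gamma'$ is a function of $k$, $\eta$ and $\gamma$ which will be chosen at the very end.

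Iterating $\gamma\mapsto\gamma'$ from $\gamma=1$ produces disjoint intervals $[\gamma',\gamma)$. The values $\theta_A$ of the subsets of one query meet at most $2^k$ of them. Among the first $\lceil2^k/\eta\rceil$ intervals there is consequently one for which the queries having a subset with $\theta_A\in[\gamma',\gamma)$ have total $\sigma$-weight at most $\eta\tau$. We fix this interval.

Call a nonempty set $G$ \emph{heavy} if $\theta_G\ge\gamma$. The letters $G,G',G_i$ stand for heavy sets in this section. Summing $p(G)\le\gamma^{-1}\sum_{Q\supseteq G}\sigma_Q$ we obtain
\begin{equation}\label{eqheavy}
\sum_Gp(G)\le\frac{2^k\tau}{\gamma},\qquad
\sum_{G\supseteq A}p(G\setminus A)\le\frac{2^k}{\gamma}\quad(A\ne\emptyset).
\end{equation}
A \emph{$d$-cluster} is a union of at most $d$ heavy sets whose intersection graph is connected. Let $d$ depend only on $k,\eta,\gamma$, and let $|U|\le2k$. Then the sums over $d$-clusters $W$ satisfy
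\begin{equation}\label{eqcluster}
\sum_Wp(W)\le C\tau,\qquad \sum_{W\cap U\ne\emptyset}p(W\setminus U)\le C.
\end{equation}
To see this, add the heavy sets one at a time, each meeting the union built so far, and apply (\ref{eqheavy}) to each of the boundedly many possible intersections. For the second sum the union starts as $U$.

Call a query \emph{good} if none of its subsets has $\theta_A\in[\gamma',\gamma)$, and if any two intersecting heavy subsets of it have a heavy union. A query that violates only the second condition contains a $2$-cluster $W$ with $\theta_W<\gamma'$. By (\ref{eqcluster}), the queries that are not good have total $\sigma$-weight at most $(\eta+C\gamma')\tau$.

The maximal heavy subsets of a good query $Q$ are pairwise disjoint. We call them its \emph{parts} and write $G\lhd Q$. They need not cover $Q$. By construction,
\begin{equation}\label{eqlight}
\sum_{Q'\supseteq A}\sigma_{Q'}\le\gamma'p(A)
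\quad\text{if $A\neq\emptyset$ lies in a good query but in none of its parts.}
\end{equation}

\textbf{Step 2: A local matching of heavy sets.}
Call $G$ \emph{active} if $G\subseteq S$ and $G$ meets at most $\Delta$ heavy subsets of $S$, itself included. By (\ref{eqheavy}) and Markov's inequality we can choose $\Delta\le C$ so that the expected number of inactive heavy subsets of $S$ is at most $\eta\tau$. Obtain $y^\circ$ from $y^*$ by deleting the queries that are not good or have an inactive part. Each inactive set costs weight at most $1$. Thus $s_Q:=Ey^\circ_Q\le\sigma_Q$ satisfies
\begin{equation}\label{eqs}
\sum_Qs_Q\ge(1-2\eta-C\gamma')\tau .
\end{equation}
Since parts are disjoint, $x^\circ_G=\sum_{Q\rhd G}y^\circ_Q$ is a fractional matching on the active sets. Put
\[
m_G=E_Gx^\circ_G=\frac1{p(G)}\sum_{Q\rhd G}s_Q\le1 .
\]

We want a matching with nearly the same means in which each weight depends only on a bounded neighborhood. Consider the Euclidean space of all functions $x=(x_G(S))$ that vanish whenever $G$ is not active, with $\|x\|^2=E\sum_Gx_G^2$. On the box $0\le x_G\le1$ we minimize the convex function
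\[
\Phi(x)=\sum_Gp(G)(E_Gx_G-m_G)^2+E\sum_j\left((\lambda_j(x)-1)^+\right)^2 .
\]
We have $\Phi(x^\circ)=0$ and $\|x^\circ\|^2\le k\tau$. At an active $G$ the gradient is
\[
2(E_Gx_G-m_G)+2\sum_{j\in G}(\lambda_j(x)-1)^+ .
\]
It has Lipschitz constant at most $\beta=2+2k\Delta$, because an active set has at most $k$ elements and an element lies in at most $\Delta$ active sets. Start at $0$ and make $t$ gradient steps of size $1/\beta$, each followed by clipping to $[0,1]$. The standard estimate for the projected gradient method \cite[Thm.~3.1]{BT09} is $\Phi(x)-\Phi(x^\circ)\le\beta\|x^\circ\|^2/(2t)$. By (\ref{eqheavy}) the expected number of elements with positive load is at most $C\tau$. The Cauchy--Schwarz inequality now shows that, for a suitable $t\le C$,
\[
\sum_Gp(G)|E_Gx_G-m_G|\le\eta\tau,\qquad E\sum_j(\lambda_j(x)-1)^+\le\eta\tau .
\]

We make three corrections. First we trim $x$. Then, wherever $E_Gx_G>m_G$, we multiply $x_G$ by the constant that gives equality. Finally we set $x_G=0$ wherever $m_G<\eta\gamma2^{-k}$. The result is a fractional matching of the form $x_G=m_Gr_G$, where $r_G$ vanishes unless $G\subseteq S$, and
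\begin{equation}\label{eqr}
0\le r_G\le C,\qquad \bar r_G:=E_Gr_G\le1,\qquad
\sum_Gp(G)m_G(1-\bar r_G)\le3\eta\tau .
\end{equation}
The expectations used in this procedure are numbers that do not depend on $S$. Apart from them, each step consults only those heavy subsets of $S$ which meet the current one. With $D=t+2$, therefore, $r_G$ is a function of the indicators $1_B$ of the $D$-clusters $B\supseteq G$.

\textbf{Step 3: Approximate independence.}
From now on $W$ ranges over the $2D$-clusters. For $G\subseteq U$ put
\[
R(U,G)=\sum_{W:\,W\cap U\supsetneq G}p(W\setminus U).
\]
We claim that pairwise disjoint heavy subsets $G_1,\dots,G_h$ of a set $U$ with $|U|\le2k$ satisfy
\begin{equation}\label{eqdecouple}
\Big|E_U\prod_ir_{G_i}-\prod_i\bar r_{G_i}\Big|\le C\sum_iR(U,G_i).
\end{equation}
Let $\tilde r_i$ be the value of $r_{G_i}$ at the record $(S\setminus U)\cup G_i$. If $G_i\subseteq S$, it can differ from $r_{G_i}$ only when $B\setminus U\subseteq S$ for some $D$-cluster $B$ with $B\cap U\supsetneq G_i$. Under both $P_U$ and $P_{G_i}$ this has probability at most $R(U,G_i)$. So it suffices to compare $E\prod\tilde r_i$ with $\prod E\tilde r_i$.

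Now $\tilde r_i$ is a function of the $1_{B\setminus U}$ with $B\cap U=G_i$. We split off one factor at a time using (\ref{eqnewman}). The error terms are $Cp((B\cup B')\setminus U)$, where $B$ and $B'$ intersect and belong to different indices $i$ and $i'$. Such a union is one of the clusters counted in $R(U,G_i)$, and each cluster arises in at most $C$ ways. This proves (\ref{eqdecouple}).

These errors are small on average:
\begin{equation}\label{eqR}
\sum_Qs_Q\sum_{G\lhd Q}R(Q,G)\le C\gamma'\tau .
\end{equation}
Indeed, fix $W$ and $A=W\cap Q$. The set $A$ properly contains a part of $Q$, so by (\ref{eqlight}) the queries concerned have total weight at most $\gamma'p(A)$. Since $p(A)p(W\setminus A)=p(W)$, the claim follows from (\ref{eqcluster}).

\textbf{Step 4: Reassembling the queries.}
For good $Q$ define
\begin{equation}\label{eqy}
y_Q=\frac{s_Q}{p(Q)}\,1_Q\prod_{G\lhd Q}r_G\ \le\ \frac{Cs_Q}{p(Q)}\,1_Q ,
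\end{equation}
and put $y_Q=0$ otherwise. We use (\ref{eqdecouple}), (\ref{eqR}) and $\prod\bar r_G\ge1-\sum(1-\bar r_G)$, followed by (\ref{eqs}) and (\ref{eqr}). This gives
\begin{equation}\label{eqsize}
E\sum_Qy_Q\ge(1-5\eta-C\gamma')\tau .
\end{equation}
It remains to show that trimming $y$ costs little.

The queries with part $G$ have total weight $r_GZ_G$, where
\[
Z_G=\sum_{Q\rhd G}\frac{s_Q}{p(Q)}\,1_Q\prod_{G'\lhd Q,\,G'\ne G}r_{G'} .
\]
We compare $Z_G$ with the number
\[
z_G=\sum_{Q\rhd G}\frac{s_Q}{p(G)}\prod_{G'\lhd Q,\,G'\ne G}\bar r_{G'}\ \le\ m_G .
\]
By (\ref{eqdecouple}) and (\ref{eqR}) we have $\sum_G|EZ_G-p(G)z_G|\le C\gamma'\tau$. The second moment is
\[
EZ_G^2=\sum_{Q,Q'\rhd G}\frac{s_Qs_{Q'}}{p(Q\cap Q')}\,
E_{Q\cup Q'}\Big[\prod_{G'\lhd Q,\,G'\ne G}r_{G'}\prod_{G'\lhd Q',\,G'\ne G}r_{G'}\Big].
\]
If $Q\cap Q'\supsetneq G$, then (\ref{eqlight}) applies to $Q\cap Q'$. Summed over all $G$, these pairs contribute at most $C\gamma'\tau$.

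If $Q\cap Q'=G$, the remaining parts are disjoint, and (\ref{eqdecouple}) applies with $U=Q\cup Q'$. The main terms add up to at most $p(G)z_G^2$. By symmetry it is enough to bound the errors belonging to the parts $G'\ne G$ of $Q$. For fixed $Q,G,G'$ we claim
\begin{equation}\label{eqpair}
\sum_{Q'\rhd G,\ Q\cap Q'=G}\frac{s_{Q'}}{p(G)}\,R(Q\cup Q',G')\le R(Q,G')+C\gamma' .
\end{equation}
Sort the terms by $W$ and $A=W\cap(Q'\setminus Q)$. Those with $A=\emptyset$ give at most $m_GR(Q,G')$. If $A\ne\emptyset$, then (\ref{eqlight}) applies to $G\cup A$, so the factors $s_{Q'}/p(G)$ add up to at most $\gamma'p(A)$. The contribution is at most $\gamma'p(W\setminus Q)$. As $W$ meets $Q$, (\ref{eqcluster}) gives (\ref{eqpair}).

Together with (\ref{eqR}) we obtain $\sum_G(EZ_G^2-p(G)z_G^2)\le C\gamma'\tau$, and hence $\sum_GE(Z_G-z_G1_G)^2\le C\gamma'\tau$. The variable $Z_G$ vanishes unless $G\subseteq S$. Cauchy--Schwarz and (\ref{eqheavy}) therefore yield
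\begin{equation}\label{eqconc}
E\sum_G|Z_G-z_G1_G|\le C\sqrt{\gamma'}\,\tau .
\end{equation}

Let $F_j$ be the sum of the $y_Q$ over those $Q$ that contain $j$ outside all their parts. Let $H_j$ be the number of heavy subsets of $S$ containing $j$. Then $\lambda_j(y)=\sum_{G\ni j}r_GZ_G+F_j$. Furthermore $\sum_{G\ni j}r_Gz_G\le\lambda_j(x)\le\min(1,H_j)$. Distinguishing $H_j=0$ from $H_j\ge1$ we find
\[
(\lambda_j(y)-1)^+\le C\sum_{G\ni j}|Z_G-z_G1_G|+F_jH_j+F_j^2 .
\]
If $Q$ contributes to $F_j$, then (\ref{eqlight}) applies to every $A$ with $j\in A\subseteq Q$. We use this with $A=Q\cap G$ and with $A=Q\cap Q'$, respectively. By (\ref{eqy}),
\begin{align*}
E\sum_jF_jH_j&\le C\sum_G\sum_{A\subseteq G}\gamma'p(A)\,p(G\setminus A)\le C\gamma'\tau,\\
E\sum_jF_j^2&\le C\sum_Qs_Q\sum_{A\subseteq Q}\frac{\gamma'p(A)}{p(A)}\le C\gamma'\tau .
\end{align*}
By (\ref{eqsize}) and (\ref{eqconc}), the trimmed $y$ has expected weight at least $(1-5\eta-C\sqrt{\gamma'})\tau$. No constant $C$ depends on $\gamma'$, so we can now choose $\gamma'<\gamma$ with $C\sqrt{\gamma'}\le\eta$. The threshold $\gamma$ comes from a finite list determined by $k$ and $\eta$. Replacing $\eta$ by $\eta/6$ and reading $c_Q$ from (\ref{eqy}), we have proved:

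\begin{theorem}\label{thmmatch}
For every $k$ and $0<\eta<1$ there is a $K$ with the following property. For any independent source and any family $\mathcal F$ of queries of at most $k$ descriptors, there are constants $c_Q\ge0$ and a fractional matching $y(S)$ on the members of $\mathcal F$ contained in $S$ such that
\[
y_Q\le c_Q,\qquad\sum_Qc_Qp(Q)\le K\tau,\qquad E\sum_Qy_Q\ge(1-\eta)\tau .
\]
\end{theorem}

\section{The minimal length}\label{seclength}
Consider an independent source and a screen with $\vartheta(Q)\le\varepsilon$ on $\mathcal F$, and take $y$ from theorem~\ref{thmmatch}. The loads are at most $X_j$, and $\varphi(t)\ge\max(0,t-1)$. So (\ref{eqbudget}) gives
\[
I\ge E\sum_Qy_Q\sum_{j\in Q}\varphi(\ell_j)\ge E\sum_Qy_Q\,(\ell(Q)-k).
\]
From $u\le e^u$ we get $\ell(Q)\ge\ln(1/\varepsilon)-e^{-\ell(Q)}/\varepsilon$. By (\ref{eqdemand}),
\[
E\sum_Qy_Q\,e^{-\ell(Q)}/\varepsilon\le\sum_Qc_Qp(Q)\le K\tau .
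\]
For $\varepsilon\le e^{-k}$ it follows that
\begin{equation}\label{eqlower}
I\ge(1-\eta)\tau\ln(1/\varepsilon)-(k+K)\tau .
\end{equation}

For the opposite direction we drop independence and assume $p_j\le\varepsilon/(2k)$. Let $L$ be the least positive integer with $(L+1)^k2^{-L}\le\varepsilon/2$. The encoder takes an optimal solution of (\ref{eqtrans}) and sets $h_j=\lfloor(L+k)a_j\rfloor$, with $h_j=0$ for $j\notin S$. Then
\[
T:=\sum_jh_j\le(L+k)\tau(S),\qquad \sum_{j\in Q}h_j\ge L\quad\text{for }Q\in\mathcal F,\ Q\subseteq S .
\]
Each descriptor has a sequence of \emph{probes}, and the encoder makes the first $h_j$ probes of $j$ succeed. The test counts, for every $j\in Q$, the successes before the first failure. It passes $Q$ if these counts add up to at least $L$. No true hit is lost.

We shall arrange that, given $S$, the probes of descriptors outside $S$ succeed conditionally independently with probability at most $1/2$. A query disjoint from $S$ passes only if one of at most $(L+1)^k$ fixed sets of $L$ probes succeeds. Therefore
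\[
\vartheta(Q)\le\sum_{j\in Q}p_j+(L+1)^k2^{-L}\le\varepsilon .
\]

One realization uses the familiar device of storing the number of a successful trial. The seed consists of independent fair bits $b(t,j,i)$. The encoder finds the least $t\ge1$ such that $b(t,j,i)=1$ for all $j$ and all $i\le h_j$, and stores $t$ in binary without the leading digit. Probe $i$ of $j$ is the bit $b(t,j,i)$. Given $S$, the mean of $t$ is $2^T$, so by Jensen's inequality
\begin{equation}\label{equpper}
n\le ET\le(L+k)\tau .
\end{equation}

A second realization uses superposition. For every $m\ge1$, the seed assigns independent uniform positions in $\{1,\dots,m\}$ to all probes, and a probe succeeds if its bit is on. The encoder turns on the bits of the $T$ required probes, using the least $m$ for which at most half of the bits are then on. If $m\ge1+(1+\eta)T\log_2e$, the expected fraction of zeros is at least $2^{-1/(1+\eta)}>1/2$. Each such $m$ is thus acceptable with a probability bounded below in terms of $\eta$, independently of the others. The mean length is at most $(1+\eta)(L+k)\tau\log_2e+O_\eta(1)$.

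For fixed $k$ we have $L\sim\log_2(1/\varepsilon)$ as $\varepsilon\to0$. If $\tau\ge1$, the additive terms here and in (\ref{eqIn}) and (\ref{eqlower}) are of lower order. After renaming $\eta$ we arrive at our main result:

\begin{theorem}\label{thmlength}
For every $k$ and $\eta>0$ there is an $\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$, all sources, and all families $\mathcal F$ of queries of at most $k$ descriptors with $\tau\ge1$.
\begin{enumerate}
\item If the source bits are independent, every screen with $\vartheta(Q)\le\varepsilon$ on $\mathcal F$ has mean length at least $(1-\eta)\tau\log_2(1/\varepsilon)$.
\item If all $p_j\le\varepsilon/(2k)$, some screen with $\vartheta(Q)\le\varepsilon$ on $\mathcal F$ has mean length at most $(1+\eta)\tau\log_2(1/\varepsilon)$. With a further factor $\log_2e$, its bitstring can be a superposition of truncated code words, read by the counting test above.
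\end{enumerate}
\end{theorem}

If $p_j\le\varepsilon/(2k)$, true hits have probability at most $\varepsilon/2$. The same asymptotic length then results when only false drops are counted. We have not tried to obtain a practical value of $\varepsilon_0$.

\textbf{Example 1:} Let $\mathcal F$ consist of all sets of $k$ descriptors. Then $\tau(S)=|S|/k$ whenever $|S|\ge k$. Under the hypotheses of both parts of the theorem, records of large mean weight $r$ need about $(r/k)\log_2(1/\varepsilon)$ bits. The estimate $\ln\vartheta\approx-(nk/r)(\ln2)^2$ for fixed weight code words \cite{Rob79,Gun08} corresponds to $\log_2e$ times this length.

\textbf{Example 2:} Let the descriptors be the possible edges of a random graph, and let $\mathcal F$ consist of the labeled copies of a fixed graph $H$. Then $\tau$ is the expected fractional number of edge disjoint copies of $H$. The total number of copies may be far larger, but it does not enter the length.

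\section{Superimposed codes on compound descriptors}\label{seccomp}
The screens of the last section are not bitmask screens. To return to bitmasks, we regard a set $G$ of at most $k$ descriptors as a \emph{compound descriptor}, valid when $G\subseteq S$, and give it a weight $w_G\ge0$.

The seed assigns to each $G$ an independent Poisson process of intensity $w_G$ on $[0,1)$. Bit $i$ of the code word $\psi_G^{(m)}$ is on if this process has a point in $[(i-1)/m,i/m)$. These are the binomial code words of \cite{Gun08}. We put
\[
\psi^{(m)}(S)=\bigvee_{G\subseteq S}\psi_G^{(m)}
\]
and store $S$ with the least power of two $m$ for which at most half of the bits are on. This is the customary folding of chemical fingerprints.

The length is at most $1$ plus four times the number of points belonging to valid $G$. Given $S$ and these points, $Q$ passes only if the points of its remaining subsets avoid a set of measure at least $1/2$. Hence, for any source, the mean length $n_w$ and the pass probabilities $\vartheta_w$ satisfy
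\begin{equation}\label{eqcode}
n_w\le1+4\sum_Gw_GP(G\subseteq S),\qquad
\vartheta_w(Q)\le\Theta_w(Q):=E\exp\Big(-\frac12\sum_{G\subseteq Q,\ G\not\subseteq S}w_G\Big).
\end{equation}

Now take independent source bits and an arbitrary screen. We shall extract weights from its variables $\ell_j$. Fix $0<\eta\le1$ and put $\delta=\eta/(4k)$. On the event $j\in S$ let
\[
g_j=E\Big[\sqrt{\varphi(\ell_j^+)}\ \Big|\ S\Big].
\]
This is a function of the other source bits. Let $\hat g_j(A)$, for $j\notin A$, be its coefficients in the orthonormal basis $\prod_{i\in A}(X_i-p_i)/\sqrt{p_i(1-p_i)}$. For $|A|<k$ define
\[
w_{j,A}=\frac{6\cdot2^k}{\delta^4}\,\frac{\hat g_j(A)^2}{p(A)},\qquad
w_G=\sum_{j\in G}w_{j,G\setminus\{j\}} .
\]
By Parseval's identity, Jensen's inequality and (\ref{eqbudget}),
\begin{equation}\label{eqcost}
\sum_Gw_Gp(G)\le\frac{6\cdot2^k}{\delta^4}\sum_jp_jE_{\{j\}}g_j^2\le\frac{6\cdot2^k}{\delta^4}\,I .
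\end{equation}

Fix a query $Q$ and $j\in Q$. Under $P_Q$, the basis function with index $A$ has mean zero unless $A\subseteq Q$, and in that case its mean lies between $0$ and $p(A)^{-1/2}$. Cauchy--Schwarz over the at most $2^{k-1}$ remaining terms gives
\[
D_j:=\sum_{A\subseteq Q\setminus\{j\}}w_{j,A}\ge12\,\delta^{-4}(E_Qg_j)^2 .
\]
If $j\notin S$, no compound descriptor containing $j$ is valid. Therefore
\begin{equation}\label{eqproduct}
\Theta_w(Q)\le E\prod_{j\in Q}\left(e^{-D_j/2}+(1-e^{-D_j/2})X_j\right)
=\prod_{j\in Q}\left(p_j+(1-p_j)e^{-D_j/2}\right).
\end{equation}

Let $t_j$ be the least $t\ge0$ with $P_Q(\ell_j>t)\le\delta$. Then $p_j\le e^{-t_j}$, and (\ref{eqdemand}) yields
\begin{equation}\label{eqquantile}
\vartheta(Q)\ge(1-k\delta)\prod_{j\in Q}e^{-t_j}.
\end{equation}
We claim that the $j$-th factor on the right of (\ref{eqproduct}) is at most $e^{\delta-t_j}$. This is obvious for $t_j\le\delta$. Otherwise $P_Q(\ell_j\ge t_j)\ge\delta$, whence $E_Qg_j\ge\delta\sqrt{\varphi(t_j)}$. The inequality $e^{-t}\ge(2-t)/(2+t)$ for $t\ge0$ shows that $\varphi(t_j)\ge t_j^2/(2+t_j)\ge\delta t_j/3$. Thus $D_j\ge4t_j/\delta$, and the factor is at most
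\[
e^{-t_j}+(1-e^{-t_j})e^{-2t_j/\delta}\le e^{-t_j}\left(1+t_je^{-t_j/\delta}\right)\le e^{\delta-t_j}.
\]
Comparing with (\ref{eqquantile}) we get
\[
\Theta_w(Q)\le\frac{e^{\eta/4}}{1-\eta/4}\,\vartheta(Q)\le(1+\eta)\vartheta(Q).
\]
Finally $I\le2n+1$ by (\ref{eqIn}). With (\ref{eqcode}) and (\ref{eqcost}) this proves:

\begin{theorem}\label{thmsim}
There is an absolute constant $c$ with the following property. Let the source bits be independent and $0<\eta\le1$. For every screen of mean length $n$ there is a superimposed code on compound descriptors of at most $k$ elements, read by the bitmask test, with
\[
n_w\le c\,2^k(k/\eta)^4(n+1)\qquad\text{and}\qquad
\vartheta_w(Q)\le\Theta_w(Q)\le(1+\eta)\vartheta(Q)
\]
for all queries $Q$ of at most $k$ descriptors.
\end{theorem}

The designer need not know the competing screen. Given a distribution $\nu$ of such queries, it suffices to solve the convex program
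\[
\sum_Gw_Gp(G)=\min\qquad\text{subject to}\qquad
w\ge0,\quad\sum_Q\nu(Q)\Theta_w(Q)\le(1+\eta)\varepsilon .
\]
Every screen with average pass probability at most $\varepsilon$ supplies a feasible point satisfying (\ref{eqcost}). So the solution obeys the length bound of the theorem against all these screens.

A database needs one fixed code book. By averaging, some value of the seed has both mean length and $\nu$-average pass probability within twice their expectations. If a fixed length is wanted, any power of two $m\ge n_w/\alpha$ will do, at the price of adding $\alpha$ to the bound $\Theta_w(Q)$. Indeed, unfolding never increases the fraction of ones, and the folded length exceeds $m$ with probability at most $\alpha$.

\textbf{Example 3:} Compound descriptors are indispensable. Take $M$ disjoint queries of two descriptors, all with the same small probability $p$. A constant weight on each pair gives $\vartheta\le1/4$ with length $O(1+Mp^2)$. In a code of the form (\ref{eqsup}), a bit that is on for $t$ of the queries rejects a uniformly chosen query with probability at most $(t/M)(1-p)^t\le1/(eMp)$. Such a code needs $\Omega(Mp)$ bits. Thus the form (\ref{eqsup}) postulated in \cite{Gun08} can lose an unbounded factor on the given descriptors. Theorem~\ref{thmsim} justifies it once their conjunctions are admitted.

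\section{The price of bitmasking}\label{secmask}
The transversal in section~\ref{seclength} is chosen after the record has been seen, whereas a query mask is fixed in advance. We now construct a source for which this makes an exponential difference.

Let $a=\lfloor(k-1)/4\rfloor$ be large. There are $V$ left and $V$ right blocks of $b$ descriptors, each descriptor having probability $a/b$. A \emph{half} is a subset of $2a$ descriptors of one block. For each left half $A$ and right half $B$ there is one further descriptor, their \emph{tag}, with probability $\rho$. All bits are independent. The query $(A,B)$ consists of $A$, $B$ and their tag, and $\mathcal F$ is the family of all these queries.

Let $P_i$ be the probability that a block has exactly $2a+i$ descriptors in $S$. The binomial formula gives $P_{i+1}\le P_i\,a/(2a+i+1)$, and hence
\begin{equation}\label{eqPi}
P_i\le2^{-i}P_0,\qquad\binom{2a+i}{i}P_i\le\frac{a^i}{i!}P_0 .
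\end{equation}
The second bound becomes an equality as $b\to\infty$. Put $J=\binom{3a}{a}$, and fix $b\ge8ka$ so large that $JP_a\ge\frac12P_0a^a/a!$. For an integer $g$ set
\[
V=g\lceil1/P_a\rceil,\qquad M=VP_0,\qquad\rho=\frac1{gJ}.
\]
We take $g$ so large that $g^2\ge M\ge2^k$ and $\rho\le1/(8k)$. Note that $\rho M\le4\,a!/a^a$.

Call a block \emph{rich} if at least $2a+a/7$ of its descriptors are in $S$. We obtain a transversal by taking all elements of $S$ in rich blocks, together with the tags of the contained queries that use no rich block. We have $\sum_{i\le a/7}a^i/i!\le(7e)^{a/7}$, so (\ref{eqPi}) gives
\[
\tau\le2M\sum_{i\ge a/7}(2a+i)2^{-i}+\rho M^2(7e)^{2a/7}=O\left(a\,2^{-a/7}M\right).
\]
In the last step we used Stirling's formula and $1-\frac27\ln(7e)>0.15>\frac17\ln2$. For $\varepsilon=1/4$ we have $L=O(k\log k)$. So (\ref{equpper}) provides a screen with $\vartheta\le1/4$ on $\mathcal F$ and
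\begin{equation}\label{eqshort}
n+1\le k^{O(1)}2^{-k/28}M .
\end{equation}

Now let $f$ be any monotone Boolean function, regarded as one bit of a mask. Let $\mathcal T$ be the set of queries on which $f=1$, and let $\delta>0$ be its density in $\mathcal F$. If $f(S)=0$, then $S$ contains no member of $\mathcal T$. We bound the probability of this event.

View $\mathcal T$ as a bipartite graph on the halves. On either side, at most a fraction $\sqrt{\delta/2}$ of the halves have relative degree above $\sqrt{2\delta}$. Pairs of two such halves have density at most $\delta/2$. After exchanging the sides if necessary and discarding some pairs, we may thus assume that the relative degrees $d(B)$ of the right halves are at most $\sqrt{2\delta}$ and have average at least $\delta/4$.

Divide the right blocks into $g$ equal groups. With probability at least $1/2$, a group has a block with exactly $3a$ descriptors in $S$. In this case choose one such block uniformly and \emph{select} its $J$ halves contained in $S$. Let $\xi_i$ be the average of $d(B)$ over the halves selected in group $i$, or $0$ if there are none. The $\xi_i$ are independent and at most $\sqrt{2\delta}$. By symmetry within each group, $\sum E\xi_i\ge g\delta/8$.

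Condition on the right blocks and on the selection. Let $D(A)\le gJ$ be the number of selected neighbors of a left half $A$. The average of $\rho D(A)$ is $g^{-1}\sum\xi_i$. With probability $P_0$, a left block meets $S$ in exactly one half $A$, which is then uniformly distributed. One of the $D(A)$ corresponding tags is present with probability $1-(1-\rho)^{D(A)}\ge\rho D(A)/2$. The left blocks and their tags are independent, so
\[
P(f(S)=0)\le E\exp\Big(-\frac M{2g}\sum_i\xi_i\Big).
\]
Put $u=M\delta$. Each $z=M\xi_i/(2g)$ is at most $\sqrt u$, and so $e^{-z}\le1-z/(1+\sqrt u)$. The probability that $f$ rejects a uniformly chosen query is therefore
\[
\delta\,P(f(S)=0)\le\frac uM\exp\Big(-\frac{u}{16(1+\sqrt u)}\Big)\le\frac{c_0}M
\]
with an absolute constant $c_0$.

Finally consider a bitmask screen of mean length $n'$ with $\vartheta\le1/2$ on $\mathcal F$. Its length exceeds $4n'$ with probability at most $1/4$. For each seed, the maps $\psi^{(m)}$ with $m\le4n'$ have fewer than $8n'$ bits altogether. Hence $1/2\le1/4+8n'c_0/M$, that is, $n'\ge M/(32c_0)$. Comparison with (\ref{eqshort}) yields:

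\begin{theorem}\label{thmgap}
For every sufficiently large $k$ there are an independent source, a family $\mathcal F$ of queries of at most $k$ descriptors, and a screen of mean length $n$ with $\vartheta\le1/4$ on $\mathcal F$, such that every bitmask screen with $\vartheta\le1/2$ on $\mathcal F$ has mean length at least $2^{k/30}(n+1)$.
\end{theorem}

So the factor $2^k$ in theorem~\ref{thmsim} cannot be replaced by $2^{o(k)}$, even if arbitrary monotone maps are allowed. We do not know the best base.

\section{The general case}\label{secgen}
The constructions behind (\ref{equpper}) and (\ref{eqcode}) work for dependent source bits as well. Their optimality survives in a weaker form if the dependence is bounded. Suppose that
\[
q_j\le P(X_j=1\mid X_1,\dots,X_{j-1})\le\kappa q_j
\]
for some numbers $0<q_j<1$. This holds, for example, for Markov random fields in which the total interaction at each site is bounded.

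Revealing the bits in order, we can couple $S$ with a subset $S_0\subseteq S$ that has independent bits of probabilities $q_j$. A screen for $S$ becomes a screen for $S_0$ if the encoder first draws $S$ given $S_0$. Length and pass probabilities are unchanged. The lower bound of theorem~\ref{thmlength} therefore holds with $\tau$ computed for $S_0$.

We may also construct the weights of section~\ref{seccomp} for $S_0$ and use them for $S$. The length bound in (\ref{eqcode}) and the middle term of (\ref{eqproduct}) are expectations of multilinear polynomials in the $X_j$, with nonnegative coefficients and degree at most $k$. Passing from $S_0$ to $S$ multiplies them by at most $\kappa^k$. Theorem~\ref{thmsim} thus holds with this additional factor in both of its bounds.

Some restriction on the source is necessary, even for $k=1$.

\textbf{Example 4:} Let the descriptors be the cells of a $V\times V$ array, with $V\ge16r$. Mark each row and each column independently with probability $r/V$, and let $S$ be the union of the marked lines. An encoder can draw the marks from their distribution given $S$ and store them by (\ref{equpper}) with $\varepsilon=1/8$. A cell passes if its row or its column does. This takes $O(r)$ bits and gives $\vartheta\le1/4$.

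Now suppose that the cells which turn on a given monotone bit occupy a fraction $\alpha$ of the rows and a fraction $\beta$ of the columns. That bit rejects a uniformly chosen cell with probability at most $\alpha\beta e^{-r(\alpha+\beta)}\le(er)^{-2}$. As in section~\ref{secmask}, a bitmask screen with $\vartheta\le1/2$ needs $\Omega(r^2)$ bits. Hence theorem~\ref{thmsim} does not extend to arbitrary sources.

\end{document}
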